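\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Filters Does an Ensemble Need\\ to Track a Time-Varying Interaction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble estimators of adaptive directed information (ADI) smooth a noisy signal
with a data-dependent convex combination of predetermined, nonnegative filters.
We find, up to absolute constants, the minimax cumulative squared error of such
ensembles with $K$ filters, for every $K$. The signal is bounded and has $m$
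constant pieces of average length $n$. The noise is independent with mean zero
and bounded variance, and the causal rule that computes the weights is
unrestricted. The best possible error has order $m\log n$, and the ensemble size
needed to reach it depends sharply on the noise. It is
$\sqrt{2\log_2 n}-\frac12\log_2\log_2 n+O(1)$ for i.i.d.\ noise with a bounded
third moment, $(1+o(1))\ln n/\ln\ln n$ for general i.i.d.\ noise, and
$\Theta(\log n)$ when the noise law may vary over time. The lower bounds cover
time-varying filters and any predetermined schedule for starting and retiring them.
\end{abstract}

\noindent\textbf{Keywords:} adaptive directed information, ensemble size,
tracking, minimax lower bounds

\section{Introduction}
\label{sec:intro}

Directed information measures the influence of one time series on another. When
that influence changes, ADI follows it by applying a taper to the instantaneous
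directed information~\cite{OselioHero}. A short taper reacts quickly but is
noisy, and a long taper is accurate only well after a change.

Oselio, Sadeghian, Savarese and Hero~\cite{Oselio} proposed to combine many
tapers, with convex weights learned from the data. Their ensemble grows linearly
with the horizon $T$. For a signal with $m$ constant pieces, they state a bound
on the cumulative mean squared error (MSE) which, after tuning, has order
$\sqrt{mT\log T}$. This raises two questions: how small can the error of such an
ensemble be, and how many filters does that take?

This paper answers both questions for bounded signals, optimizing over the
filters and the weighting rule together. The second answer depends on details of
the noise that do not affect the first. In particular, the discussion
in~\cite{Oselio} assumes i.i.d.\ noise of bounded variance, while its theorem
lets the noise law vary over time. These two assumptions require ensembles of
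different orders, $\log n/\log\log n$ and $\log n$, where $n=T/m$. For Gaussian
noise, about $\sqrt{2\log_2 n}$ filters are necessary and sufficient, far fewer
than one per dyadic time scale.

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:theory} defines the
ensembles and states the results. Sec.~\ref{sec:models} describes the optimal
filters and the scenes that are hardest to track, and Sec.~\ref{sec:concl}
concludes. The proofs are in the appendices.

\section{Related Work}
\label{sec:related}

The weights in~\cite{Oselio} come from the fixed shares algorithm~\cite{HW} and
its version for growing ensembles~\cite{Shalizi}. Smaller ensembles have been
studied in the more demanding setting of adversarial data. For strongly convex
losses, $O(\log T)$ experts give regret $O(\log^2T)$ on every interval~\cite{HS},
and $O(qT^{1/q})$ experts give $O(q\log T)$~\cite{Zhang}; see also~\cite{GLL}.
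The closest study of very small ensembles is by Lu and Hazan~\cite{LH}, who
obtain regret $O(T^\varepsilon\log T/\varepsilon)$ with
$O(\log\log T/\varepsilon)$ experts. Their impossibility result concerns the
recursion used to analyze such schemes, rather than all weighting rules.
Ran-Milo, Assos and Hazan~\cite{RAH} bound from below the number of fixed filters
needed to predict a linear dynamical system, which is a different task.

For unrestricted predictors of a piecewise constant mean in sub-Gaussian noise,
Gafni, Iyengar and Zeevi~\cite{GIZ} prove a lower bound of order $m\log(T/m)$ and
an upper bound of order $m\log T$. The logarithmic term in our theorem is
therefore expected. Our contribution is the dependence on $K$, for which we know
of no earlier matching bounds under any of the three noise assumptions.

Several ingredients are classical. The convex hull of $j$ independent estimates
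with continuous, symmetric errors misses the target with probability $2^{1-j}$.
This is the simplest case of Wendel's theorem~\cite{Wendel} and underlies the HulC
confidence intervals~\cite{HulC}. Noise with rare large values defeats such
coverage statements, an idea due to Bahadur and Savage~\cite{BS}. Our pilot
estimator uses a quadratic substitute for the exponential, following
Catoni~\cite{Catoni}. Lemma~\ref{lem:anti} is in the spirit of Feige's
inequality~\cite{Feige}.

\section{ADI Ensembles of Limited Size}
\label{sec:theory}

\subsection{Definition of the Ensembles and Noise Classes}

Let $\theta_t=\mathrm{I}(X^i_{1:t};X^j_t\mid X^j_{1:t-1})$ be the instantaneous
directed information between two entities. As in the theorem of~\cite{Oselio}, we
observe estimates
\[
y_t=\theta_t+\epsilon_t,\qquad t=1,\dots,T,
\]
where the $\epsilon_t$ are independent with mean zero. We assume that $\theta$
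belongs to the set $\Theta_m$ of sequences in $[0,1]$ with at most $m$ constant
pieces, and that $\E\epsilon_t^2\le1$. By rescaling, other fixed bounds on the
signal and the noise affect only the constants. We compare three nested classes
of such noise:
\begin{itemize}
\item $\cN_1$: the $\epsilon_t$ are identically distributed and $\E|\epsilon_t|^3\le2$;
\item $\cN_2$: the $\epsilon_t$ are identically distributed;
\item $\cN_3$: there is no further condition.
\end{itemize}
Standard Gaussian noise belongs to $\cN_1$.

A \emph{bank of size $K$} specifies, for each $t$, nonrandom tapers
$g_{1,t},\dots,g_{K,t}$ with $g_{j,t}(k)\ge0$ and $\sum_{k=1}^tg_{j,t}(k)\le1$.
We call $k$ the lag, so lag $1$ is the current sample. The filter outputs and the
ensemble estimate are
\begin{equation}
\label{eq:ensemble}
F_{j,t}=\sum_{k=1}^t g_{j,t}(k)\,y_{t+1-k},\qquad
\hat\theta_t=\sum_{j=1}^K w_{j,t}F_{j,t}.
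\end{equation}
The weights are nonnegative, sum to one, and are otherwise arbitrary measurable
functions of $y_1,\dots,y_t$. Tapers at different times need not be related, so
$K$ counts only the filters in use at one time. The restarted exponential and
uniform filters of~\cite{Oselio} are a special case. The minimax MSE is
\[
R_K(\cN)=\inf_{\text{bank, weights}}\ \sup_{\theta\in\Theta_m,\ \text{noise in }\cN}\
\E\sum_{t=1}^T(\hat\theta_t-\theta_t)^2,
\]
where the bank and the weighting rule may depend on $T$, $m$ and $\cN$.

\subsection{Minimax Error and Ensemble Size}

Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line, and $\asymp$ means equality up to such constants.

\begin{theorem}
\label{thm:main}
Let $K\ge1$ and $2\le m\le T/2$. Put $n=T/m$ and $r=n^{1/(K+1)}$. Then
\begin{align}
R_K(\cN_1)&\asymp m\bigl(\ln n+K2^{-K/2}\,r\bigr),\label{eq:r1}\\
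R_K(\cN_2)&\asymp m\bigl(\ln n+r\bigr),\label{eq:r2}\\
R_K(\cN_3)&\asymp m\bigl(\ln n+K(r-1)\bigr).\label{eq:r3}
\end{align}
Formula~\eqref{eq:r1} also holds when the noise is known to be standard Gaussian.
\end{theorem}

\begin{corollary}
\label{cor:size}
In the setting of Theorem~\ref{thm:main}, fix a sufficiently large constant $A$.
Let $K^*(\cN)$ be the least $K$ with $R_K(\cN)\le Am\ln n$. As $n\to\infty$,
uniformly in $m$,
\begin{gather*}
K^*(\cN_1)=\sqrt{2\log_2n}-\tfrac12\log_2\log_2n+O(1),\\
K^*(\cN_2)=(1+o(1))\frac{\ln n}{\ln\ln n},\qquad
K^*(\cN_3)=\Theta(\ln n).
\end{gather*}
The implied constants depend only on $A$.
\end{corollary}

Appendix~\ref{app:upper} proves the upper bounds, Appendix~\ref{app:lower} the
lower bounds, and Appendix~\ref{app:cor} the corollary.

The factor $2^{-K/2}$ is not available to a rule that selects one filter at each
time from knowledge of $\theta$ alone. Once $r$ exceeds an absolute constant,
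every such rule has worst-case Gaussian MSE at least $cmKr$
(Remark~\ref{rem:select}).

\section{Optimal Filters and Hardest Scenes}
\label{sec:models}

The possible values of $\hat\theta_t$ form the interval
$I_t=[\min_jF_{j,t},\max_jF_{j,t}]$. Every weighting rule therefore has error at
least
\[
d_t=\operatorname{dist}(\theta_t,I_t).
\]
Conversely, projecting a causal pilot estimate $\tilde\theta_t$ onto $I_t$ is a
valid weighting rule. Projection is a contraction, so this rule satisfies
\begin{equation}
\label{eq:project}
|\hat\theta_t-\theta_t|\le|\tilde\theta_t-\theta_t|+d_t.
\end{equation}
The problem thus reduces to controlling $d_t$. We use the projection to show that
the lower bounds are sharp. It is not a low-memory algorithm, because the cost of
the pilot is not counted in $K$.

\subsection{Disjoint Window Bank}
\label{ssec:bank}

Choose integers $1=\ell_0,\ell_1,\dots,\ell_{K+1}$ with $\ell_{j+1}\ge2\ell_j$
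and $\ell_{K+1}\ge n$. Filter $1$ averages the latest $\ell_1$ samples, filter
$2$ averages the $\ell_2$ samples before those, and so on up to filter $K$. A
filter outputs zero while its window extends before time $1$. We take
\begin{align}
\ell_j&=\rho^j2^{j(j-1)/2},& \rho&=\max\{2,\lceil2^{-K/2}r\rceil\},&&\text{for }\cN_1,\label{eq:bank1}\\
\ell_j&=\rho^j,& \rho&=\lceil r\rceil,&&\text{for }\cN_2\text{ and }\cN_3.\label{eq:bank2}
\end{align}

The windows inside the current piece have independent errors, and $d_t=0$ unless
all these errors have the same sign. Under Gaussian noise, each additional window
halves that probability. This is why the ratio $\ell_{j+1}/\ell_j$
in~\eqref{eq:bank1} can double at every step.

\subsection{Burst Model}
\label{ssec:burst}

The lower bounds use two entities that interact in brief bursts. Suppose that
$r\ge r_0$, a large absolute constant, and put
\[
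\bar n=\lfloor n\rfloor,\qquad \nu=\Bigl\lfloor\frac{n}{8K}\Bigr\rfloor,\qquad
L=\ln\nu,\qquad \lambda=\frac{L}{K+1}.
\]
Since $\nu\ge n/(16K)$ and $16K\le4^{K+1}$, we have $e^\lambda\ge r/4$.

Starting at time $1$, mark off $\lfloor m/2\rfloor$ epochs of length $2\bar n$.
Each epoch contains one burst of length $\nu$. Its start is uniform on the first
$\bar n$ positions of the epoch, independently across epochs. Set $\theta_t=1$
during the bursts and after the last one, and $\theta_t=0$ otherwise. Then
$\theta\in\Theta_m$. The $a$th time in a burst is said to have \emph{age} $a$.

For $u\in\mathbb R$, let $N_u=2e^{\max(u,0)}$, and let $Q_u$ be the law of
\[
\sqrt{N_u}\,(\xi-1/N_u),\qquad \xi\sim\mathrm{Bernoulli}(1/N_u).
\]
This law has mean zero and variance less than one. We call the event $\xi=1$ a
\emph{spike}. Windows much shorter than $N_u$ rarely contain a spike, so they
tend to err in the same direction. We use three noise models:
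\begin{itemize}
\item[(I)] All $\epsilon_t$ are standard Gaussian.
\item[(II)] All $\epsilon_t$ have law $Q_u$.
\item[(III)] The noise is zero outside the bursts. At age $s$ it has law
$Q_{u'}$, where $u'\in u+8\lambda\mathbb Z$ is determined by
$u'-4\lambda<\ln s\le u'+4\lambda$.
\end{itemize}
For fixed $u$ and fixed burst positions, these belong to $\cN_1$, $\cN_2$ and
$\cN_3$, respectively. Model (II) targets one time scale, while model (III)
targets order $K$ scales in succession. We will choose $u$ at random, because a
bank can change its time scales from one step to the next.

\section{Conclusion}
\label{sec:concl}

For bounded piecewise constant signals in independent noise of bounded variance,
convex ADI ensembles can attain MSE of order $m\log(T/m)$ and no better. Order
$\log(T/m)$ filters are necessary and sufficient for this. Identical
distributions reduce the required size, and a third moment bound then reduces it
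to order $\sqrt{\log(T/m)}$. The results do not cover negative weights, filters
restarted at data-dependent times, or the dependent errors produced by
overlapping kernel estimates. Whether a simple multiplicative update of the $K$
weights attains~\eqref{eq:r1} is left open.

\appendix

\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}
\label{app:upper}

We prove one lemma for the pilot and one proposition for the bank. Two standard
facts about i.i.d.\ mean-zero variables of variance $v>0$ are used~\cite{CT}. The
Berry--Esseen theorem gives
$\PP(\pm\sum_{k\le\ell}\epsilon_k>0)\le\frac12+C\,\E|\epsilon_1|^3v^{-3/2}\ell^{-1/2}$.
The Marcinkiewicz--Zygmund inequality gives
$\E|\sum_k\epsilon_k|\ge c\,\E(\sum_k\epsilon_k^2)^{1/2}$.

\begin{lemma}
\label{lem:pilot}
There is a causal estimator with
$\E\sum_t(\tilde\theta_t-\theta_t)^2\le Cm\ln n$ for all $\theta\in\Theta_m$ and
all noise in $\cN_3$.
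\end{lemma}

\begin{proof}
Let $\Phi$ consist of the sequences in $\Theta_m$ whose values are multiples of
$1/\lceil\sqrt n\rceil$. Then $|\Phi|\le\binom Tm(\sqrt n+2)^m$, so
$\ln|\Phi|\le Cm\ln n$. Some $\phi^*\in\Phi$ satisfies
$\sum_t(\phi^*_t-\theta_t)^2\le T/n=m$.

Give each $\phi\in\Phi$ initial mass $1/|\Phi|$. At time $t$, let
$\tilde\theta_t$ be the mass-weighted mean of the values $\phi_t$. Then multiply
the mass of $\phi$ by
\[
\psi=1+\zeta+\zeta^2-\frac{\Delta^2}{50}>0,\qquad\text{where}\quad
\Delta=\phi_t-\tilde\theta_t,\quad \zeta=\frac{\Delta(y_t-\tilde\theta_t)}{10}.
\]
Write $\E_t$ for expectation given $y_1,\dots,y_{t-1}$. Since
$\E_t\zeta^2\le\Delta^2/50$, we have
$\E_t\psi\le1+\Delta(\theta_t-\tilde\theta_t)/10$. The weighted mean of $\Delta$
is zero, so the expected total mass stays at most one.

For all real $\zeta$, we have $1+\zeta+\zeta^2\ge3/4$ and
$\ln(1+\zeta+\zeta^2)\ge\zeta-\zeta^2$. As $|\Delta|\le1$, it follows that
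$\ln\psi\ge\zeta-\zeta^2-3\Delta^2/100$. Hence
\[
\E_t\ln\psi\ge\frac{\Delta(\theta_t-\tilde\theta_t)}{10}-\frac{\Delta^2}{20}
=\frac{(\theta_t-\tilde\theta_t)^2-(\theta_t-\phi_t)^2}{20}.
\]
By Jensen's inequality, the final mass of $\phi^*$ has nonpositive expected
logarithm. Summing over $t$ bounds the MSE by $m+20\ln|\Phi|$.
\end{proof}

Suppose that exactly $j\ge1$ windows of the bank lie inside the current piece.
Their errors $Y_1,\dots,Y_j$ are independent averages of $\ell_1,\dots,\ell_j$
noise variables, and
\[
d_t\le d^{(j)}:=\min_{i\le j}|Y_i|\cdot
\one\{Y_1,\dots,Y_j\text{ are all positive or all negative}\}.
\]
For a given noise law, let $e_j$ be the largest value of $\E(d^{(j)})^2$ over the
possible positions of the windows. Put $e_0=2$, which always bounds
$\E(F_{1,t}-\theta_t)^2$. For $j<K$, each piece has at most $\ell_{j+1}$ times
with exactly $j$ windows inside it. Also $T\le m\ell_{K+1}$. Therefore
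\begin{equation}
\label{eq:hullsum}
\E\sum_td_t^2\le m\sum_{j=0}^K\ell_{j+1}e_j.
\end{equation}

\begin{proposition}
\label{prop:bank}
The banks of Sec.~\ref{ssec:bank} satisfy the following bounds.
\begin{itemize}
\item[(a)] For $\cN_1$ and~\eqref{eq:bank1}, $\ell_je_j\le C2^{-j}$.
\item[(b)] For $\cN_2$ and~\eqref{eq:bank2}, $\sum_j\ell_je_j\le C$.
\item[(c)] For $\cN_3$ and~\eqref{eq:bank2}, $\ell_je_j\le2$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (c) follows from $\E Y_j^2\le1/\ell_j$.

(a) We may assume that $j\ge1$ and $v=\E\epsilon^2>0$. Splitting on the sign of
$Y_j$ and applying Berry--Esseen to the other windows gives
\[
e_j\le\frac{v}{\ell_j}\,2^{-(j-1)}
\prod_{i=1}^{j-1}\min\{2,\,1+Cv^{-3/2}\ell_i^{-1/2}\}.
\]
Let $i_0=\lceil\log_2(1/v)\rceil$. The factors with $i\le i_0$ have product at
most $2/v$. Since $\ell_i\ge2^{i(i+1)/2}\ge8^{i-1}$, the remaining factors have
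product at most $\prod_{k\ge0}(1+C8^{-k/2})$, an absolute constant.

(b) For $j\ge1$, define
\[
V_j=\E\bigl[\epsilon^2\one\{\epsilon^2\le\ell_j\}\bigr],\quad
\delta_j=\ell_j^{-1/2}\,\E\bigl[|\epsilon|^3\one\{\epsilon^2\le\ell_j\}\bigr],\quad
\eta_j=\ell_j^{1/2}\,\E\bigl[|\epsilon|\one\{\epsilon^2>\ell_j\}\bigr],
\]
and set $V_0=0$. The $V_j$ are nondecreasing, and $V_j,\eta_j\le1$. The lengths at
least double, so $\delta_j\le\sum_{k\le j}2^{-(j-k)/2}(V_k-V_{k-1})$. Summing
geometric series, with the convention $0/0=0$, we get
\begin{equation}
\label{eq:summable}
\sum_j\eta_j\le4\,\E\epsilon^2\le4,\qquad
\sum_j\frac{\delta_j}{\sqrt{V_j}}\le4\sum_k\frac{V_k-V_{k-1}}{\sqrt{V_k}}\le8.
\end{equation}

Let $M_j=\sqrt{\ell_j}\,\E|Y_j|$ and $q_j=\prod_{i=1}^{j-1}(1-M_i^2/4)$. The
positive and negative parts of $Y_i$ both have mean $\E|Y_i|/2$. By
Cauchy--Schwarz, each sign has probability at least $M_i^2/4$. Thus
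$Y_1,\dots,Y_{j-1}$ share a strict sign with probability at most $2q_j$. Moreover,
\begin{equation}
\label{eq:telescope}
\sum_jq_jM_j^2=4\sum_j(q_j-q_{j+1})\le4.
\end{equation}

Next we compare $V_j$ with $M_j^2$. Let
$U_k=\epsilon_k^2\one\{\epsilon_k^2\le\ell_j\}/\ell_j$ and
$S=\sum_{k\le\ell_j}U_k$, so that $\E S=V_j$. By independence,
\[
\E S^{3/2}\le\sum_k\E\bigl[U_k(\sqrt{U_k}+\sqrt{S-U_k})\bigr]\le\delta_j+V_j^{3/2}.
\]
Cauchy--Schwarz and Marcinkiewicz--Zygmund now give
$V_j^2\le\E S^{1/2}\,\E S^{3/2}\le CM_j(\delta_j+V_j^{3/2})$.
If $\delta_j\le V_j^{3/2}$, this implies $V_j\le CM_j^2$. Otherwise
$V_j\le\delta_j/\sqrt{V_j}$. By~\eqref{eq:summable} and~\eqref{eq:telescope},
\begin{equation}
\label{eq:qV}
\sum_jq_jV_j\le C.
\end{equation}

For $j\ge2$, use the first $j-2$ windows for their signs and the last two for
their magnitudes. Jensen's inequality in $Y_{j-1}^2$ gives
\[
\ell_je_j\le2q_{j-1}\ell_j\,\E\min(Y_j^2,Y_{j-1}^2)
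\le2q_{j-1}\,\E\min(\ell_jY_j^2,\rho).
\]
The event that window $j$ contains a variable with $\epsilon^2>\ell_{j+1}$
contributes at most $\rho\ell_j\PP(\epsilon^2>\ell_{j+1})\le\eta_{j+1}$ to the
last expectation. Outside this event, $\sqrt{\ell_j}Y_j$ equals the corresponding
sum of truncated variables, whose second moment is at most
$V_{j+1}+\eta_{j+1}^2$. Hence
\[
\ell_je_j\le2q_{j-1}V_{j-1}+2(V_{j+1}-V_{j-1})+4\eta_{j+1}.
\]
By~\eqref{eq:summable} and~\eqref{eq:qV}, these terms have bounded sum. The terms
$j=0,1$ add at most $3$.
\end{proof}

By Proposition~\ref{prop:bank}, the right side of~\eqref{eq:hullsum} is at most
$CmK\rho$ for $\cN_1$ and $\cN_3$, and at most $Cm\rho$ for $\cN_2$. Together
with~\eqref{eq:project} and Lemma~\ref{lem:pilot}, this proves the upper bounds
for $K\le\log_2n$. At $K=\lfloor\log_2n\rfloor$, all three bounds are
$O(m\ln n)$. Larger $K$ are covered because $R_K$ is nonincreasing in $K$.

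\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}
\label{app:lower}

\subsection{Reduction to One Time Point}

First take Gaussian noise and $m$ fixed pieces of length at least
$\lfloor n\rfloor$. Draw their levels independently from the density
$2\sin^2(\pi x)$ on $[0,1]$, whose Fisher information is $4\pi^2$. The van Trees
inequality~\cite{GL} bounds the Bayes risk after $a$ unit-variance Gaussian
observations of a level from below by $1/(a+4\pi^2)$. Summing gives
\begin{equation}
\label{eq:baseline}
R_K\ge cm\ln n
\end{equation}
for all three classes. This proves the theorem when $r<r_0$, since then
$K(r-1)\le CK\ln r\le C\ln n$. From now on, assume $r\ge r_0$. In particular,
$K\le\ln n$ and $\lambda\ge1$.

In the burst model, consider a time $t$ whose position in its epoch lies in
$[\nu,\bar n]$. There are at least $m\bar n/6$ such times. Each has age $a$ with
probability $1/\bar n$, for every $a\le\nu$. Put
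\[
W_t=\sum_{a=1}^\nu\E[d_t^2\mid a],
\]
where the conditioning is on $t$ having age $a$. If $W_t\ge W$ at all these
times, then $R_K\ge mW/6$. The same conclusion holds if $W_t$ is averaged over a
distribution of $u$ that does not depend on $t$.

Fix $t$, $a$ and $u$, and drop $t$ from the notation for the filters. Define
\[
b_j=1-\sum_{k\le a}g_j(k),\qquad Z_j=-\sum_kg_j(k)\epsilon_{t+1-k}.
\]
The second sum runs over all lags in models (I) and (II), and over $k\le a$ in
model (III).

\begin{lemma}
\label{lem:product}
For every $x>0$,
\[
\E[d_t^2\mid a]\ge\frac{x^2}{2}\prod_{j=1}^K\pi_j,\qquad
\text{where}\quad\pi_j=\PP(Z_j+b_j/2\ge x).
\]
\end{lemma}

\begin{proof}
Let $X_j$ be the sum of $g_j(k)$ over the lags that fall in earlier bursts. In
model (III), multiply each term of this sum by $1+|\epsilon_{t+1-k}|$. In all
three models, $1-F_j\ge b_j-X_j+Z_j$, and $(X_j)$ is independent of $(Z_j)$.

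A time in an earlier epoch lies in a burst with probability at most
$\nu/\bar n\le1/(8K)$. Hence $\E X_j\le b_j/(4K)$. By Markov's inequality and a
union bound, the event $\mathcal E=\{X_j\le b_j/2\text{ for all }j\}$ has
probability at least $1/2$.

The events $\{Z_j+b_j/2\ge x\}$ are all decreasing in the independent noise
variables. By Harris's inequality~\cite{EPW}, the probability of their
intersection is at least the product of their probabilities. When they and
$\mathcal E$ all occur, every $F_j$ is at most $1-x$, so $d_t\ge x$.
\end{proof}

\subsection{Gaussian Noise}

\begin{proposition}
\label{prop:gauss}
In model (I), $W_t\ge cK2^{-K/2}r-CK$.
\end{proposition}

\begin{proof}
Let $n_j=\min\{4\nu,\|g_j\|_2^{-2}\}$, and order the filters so that
$n_1\le\dots\le n_K$. Put $n_0=0$, $n_{K+1}=4\nu$, and
\[
S_j=\Bigl(1+\sum_{i=1}^j\sqrt{n_i}\Bigr)^2,\qquad
J=J(a)=\#\{1\le j\le K:n_j<4a\}.
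\]
Apply Lemma~\ref{lem:product} with $x=1/(8\sqrt{S_J})$.

For $j\le J$, the variable $Z_j$ is Gaussian with variance $1/n_j$, so
$\pi_j\ge\frac12(1-x\sqrt{n_j})$. These factors have product at least
$\frac78\,2^{-J}$. For $j>J$, Cauchy--Schwarz gives
$b_j\ge1-\sqrt{a/n_j}\ge1/2$. By Chebyshev's inequality,
$\pi_j\ge\PP(Z_j\ge-1/8)\ge1-16/a$. If $a\ge32K$, these factors have product at
least $1/2$.

Thus $\E[d_t^2\mid a]\ge cf(a)$ for $a\ge32K$, where $f(a)=2^{-J(a)}/S_{J(a)}$.
As a function of real $a$, $f$ is nonincreasing and at most one. Therefore
$W_t\ge c(\int_0^\nu f-32K-1)$. Using $S_{j+1}\le2S_j+2n_{j+1}$ and $n_j\le S_j$,
and then the AM--GM inequality, we obtain
\[
\int_0^\nu f=\frac14\sum_{j=0}^K2^{-j}\frac{n_{j+1}-n_j}{S_j}
\ge\frac18\sum_{j=0}^K2^{-j}\frac{S_{j+1}}{S_j}-1
\ge\frac{K+1}{8}\,2^{-K/2}e^\lambda-1.\qedhere
\]
\end{proof}

Since $K\le\ln n$, the term $CK$ is absorbed by~\eqref{eq:baseline}. This proves
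the lower bound in~\eqref{eq:r1}, using only standard Gaussian noise.

\begin{remark}
\label{rem:select}
In model (I), the event $\mathcal E$ depends only on $\theta$. On this event,
filter $j$ has conditional MSE at least $b_j^2/4+\|g_j\|_2^2\ge1/(16n_{J(a)})$,
where now $n_0=1$. The sum of this bound over ages is at least
$\frac1{64}\sum_{j=0}^K(n_{j+1}/n_j-1)-1\ge cKr$. This proves the claim about
selection rules in Sec.~\ref{sec:theory}.
\end{remark}

\subsection{Spike Noise}

We need two lemmas. The first gives one-sided deviations for sums of spike
variables. The second shows that, on average, a random time scale is closely
followed by a large gap in the bank.

\begin{lemma}
\label{lem:anti}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let
$Z=\sum_k\kappa_k(p_k-\xi_k)$ be a finite sum, where $\kappa_k\ge0$ and the
$\xi_k$ are independent Bernoulli variables with means $p_k\le1/2$. Then
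$\PP(Z\ge c_0\E|Z|)\ge c_0$.

If also $p_1=\dots=p_\tau=1/N$ and $\kappa_1+\dots+\kappa_\tau\ge\sqrt N/2$, then
$\E|Z|\ge1/(4\sqrt{3\tau+N})$.
\end{lemma}

\begin{proof}
We use H\"older's inequality in the form $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$.

For the first claim, sort the $\kappa_k$ in decreasing order. Let $G$ be the
shortest initial segment with $\sum_Gp_k\ge1/2$, or the whole index set if there
is none. Then $\sum_Gp_k\le1$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, all $\xi_k$
with $k\in G$ vanish with probability at least $1/4$. On this event $Z=\mu+Z'$,
where $\mu=\sum_G\kappa_kp_k$ and $Z'$ is the independent sum outside $G$. Each
term of $Z'$ is at most $2\mu$ in absolute value. Writing $s^2=\E Z'^2$, we have
$\E|Z|\le2\mu+s$.

If $s\le\mu/4$, Chebyshev's inequality gives $\PP(Z'\ge-\mu/2)\ge3/4$, which
proves the claim. If $s>\mu/4$, then $\E Z'^4\le3s^4+4\mu^2s^2\le67s^4$. Hence
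$\E Z'_+=\E|Z'|/2\ge s/17$. The Paley--Zygmund inequality gives
$\PP(Z'\ge s/34)\ge34^{-2}$. This suffices because $\E|Z|\le9s$.

For the second claim, drop the terms with $k>\tau$ and average the others over
all permutations of their coefficients. By convexity, neither step increases
$\E|Z|$. A binomial variable with parameters $\tau$ and $1/N$ has variance
$v\in[\tau/(2N),\tau/N]$ and fourth central moment at most $3v^2+v$. Therefore
\[
\E|Z|\ge\frac{\sqrt N}{2\tau}\cdot\frac{v}{\sqrt{3v+1}}
\ge\frac1{4\sqrt{3\tau+N}}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:gaps}
Let $0=z_0\le z_1\le\dots\le z_{K+1}=L=(K+1)\lambda$, and put $z_{-1}=-\lambda$
and $z_{K+2}=L$. For $u\in[z_i,z_{i+1})$ with $-1\le i\le K$, define
\[
\Gamma(u)=\min\bigl\{2\lambda,\ \max(z_{i+1}-u,\ z_{i+2}-z_{i+1})\bigr\}.
\]
Then $\frac1L\int_{-\lambda}^{L-\lambda}\Gamma(u)\,du\ge\lambda$.
\end{lemma}

\begin{proof}
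Let $\Psi(s)=s|s|/2$. For all real $s,s'$,
\begin{equation}
\label{eq:psi}
ss'+\tfrac12(s-s')_+^2\ge\Psi(s)-\Psi(s').
\end{equation}
Indeed, if $s\ge s'$, the left side is $(s^2+s'^2)/2$. If $s<0<s'$, the right
side is $-(s^2+s'^2)/2$. In the remaining cases, the left side is nonnegative and
the right side is negative.

Put $s_i=\min(z_{i+1}-z_i,2\lambda)-\lambda$ and $o_i=(z_{i+1}-z_i-2\lambda)_+$.
Direct integration gives
\[
\int_{z_i}^{z_{i+1}}\Gamma
=2\lambda o_i+(\lambda+s_i)(\lambda+s_{i+1})+\tfrac12(s_i-s_{i+1})_+^2.
\]
Here $s_{-1}=o_{-1}=0$, $s_{K+1}=-\lambda$, and $\sum_{i=0}^K(s_i+o_i)=0$.
Summing over $-1\le i\le K$ and applying~\eqref{eq:psi} yields
\[
\int_{-\lambda}^L\Gamma\ge(K+2)\lambda^2-\lambda^2-\Psi(-\lambda)
=\lambda L+\lambda^2/2.
\]
Finally, $\Gamma(u)\le L-u$, so the interval $[L-\lambda,L]$ contributes at most
$\lambda^2/2$.
\end{proof}

In model (II) or (III) with parameter $u$, let $P(u)$ be the sum of
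$\E[d_t^2\mid a]$ over the ages $a\le\nu$ with $u-4\lambda<\ln a\le u+4\lambda$.

\begin{proposition}
\label{prop:spike}
In both models, $\frac1L\int_{-\lambda}^{L-\lambda}P(u)\,du\ge cr$.
\end{proposition}

\begin{proof}
Let $\tau_j$ be the least $\tau$ with $\sum_{k\le\tau}g_j(k)\ge1/2$, or $\infty$
if there is none. Order the filters by $\tau_j$, and apply Lemma~\ref{lem:gaps}
with $z_j=\min(\ln\tau_j,L)$ for $1\le j\le K$.

\emph{Step 1: choosing the ages.} Let $u\in[z_i,z_{i+1})$. Put $\alpha=u$ if
$z_{i+1}-u\ge\Gamma(u)$, and $\alpha=z_{i+1}$ otherwise. Put
$\beta=\alpha+\Gamma(u)$, so that $\beta\le\min(L,u+4\lambda)$. Call $u$
\emph{useful} if $\alpha\ge0$ and $\Gamma(u)\ge\ln8$. If $\alpha<0$, then
$\Gamma(u)\le-u$. Hence
\begin{equation}
\label{eq:useless}
e^{\Gamma(u)}\le8+e^{-u}\qquad\text{whenever $u$ is not useful.}
\end{equation}

Fix a useful $u$. With at most one exception, each filter is either \emph{short},
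meaning $\tau_j\le e^u$, or \emph{long}, meaning $\tau_j\ge e^\beta$. An
exceptional filter has $\tau_j=e^\alpha$. Let
\[
\cA=\mathbb Z\cap[e^\beta/2,e^\beta),\qquad N=N_u,\qquad x=c_0e^{-\alpha/2}/12.
\]
All ages in $\cA$ are counted in $P(u)$, and $|\cA|\ge e^\beta/4$. Also
$N\le2e^\alpha$, so $x\le1/(8\sqrt N)$.

Let $a\in\cA$. In model (III), call a lag $k\le a$ \emph{stale} if its age
$a+1-k$ is at most $e^{u-4\lambda}$. In model (II), no lag is stale. A stale lag
satisfies $k>a-e^u\ge3e^\alpha$. Every other lag appearing in $Z_j$ carries noise
of law $Q_u$.

\emph{Step 2: every $\pi_j$ is at least $c_0$.} For a short or exceptional
filter, the lags up to $\tau_j$ are not stale. Lemma~\ref{lem:anti} gives
$\E|Z_j|\ge e^{-\alpha/2}/(4\sqrt5)$, and hence $\PP(Z_j\ge x)\ge c_0$. A long
filter has $b_j>1/2$, so $\pi_j\ge\PP(Z_j\ge-1/8)\ge c_0$ by the same lemma.

\emph{Step 3: bounding $1-\pi_j$.} Write $N(k)$ for the parameter $N_{u'}$ of the
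noise at lag $k$. The positive part of that noise has mean at most $N(k)^{-1/2}$.
Define
\[
D_j(a)=\sqrt N\sum_{k\text{ stale}}g_j(k)N(k)^{-1/2}.
\]
For a long filter, Markov's inequality gives
\begin{equation}
\label{eq:long}
1-\pi_j\le\PP(Z_j<-1/8)\le8N^{-1/2}+8D_j(a).
\end{equation}

For a short filter, split the lags of $Z_j$ into three groups.
\begin{itemize}
\item The first group consists of the non-stale lags with $k\le\tau_j$ or
$g_j(k)>1/N$. If it has no spike, it contributes at least $1/(2\sqrt N)$. A spike
has probability at most $(\tau_j+\#\{k:g_j(k)>1/N\})/N$.
\item The other non-stale lags contribute less than $-1/(4\sqrt N)$ with
probability at most $16N\sum_{k:\,g_j(k)\le1/N}g_j(k)^2$, by Chebyshev's
inequality.
\item The stale lags contribute less than $-1/(8\sqrt N)$ with probability at
most $8D_j(a)$, by Markov's inequality.
\end{itemize}
If none of these three failures occurs, then $Z_j\ge1/(8\sqrt N)\ge x$. Thus
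\begin{equation}
\label{eq:short}
1-\pi_j\le\frac{\tau_j}{N}+16\sum_k\min\{1/N,\,Ng_j(k)^2\}+8D_j(a).
\end{equation}

Next we average $D_j(a)$ over $\cA$. Stale lags exist only if $u>0$. For
$q\ge1$, at most $e^{u-8q\lambda+4\lambda}$ ages have $u'=u-8q\lambda$, and for
these ages $\sqrt{N/N_{u'}}\le e^{4q\lambda}$. So the sum of $\sqrt{N/N_{u'}}$
over all ages $s\le e^{u-4\lambda}$ is at most
$e^u\sum_{q\ge1}e^{-4(q-1)\lambda}\le2e^u$. For each such $s$, the lags $a+1-s$
with $a\in\cA$ are distinct and lie in $[e^u,e^\beta]$. It follows that
\begin{equation}
\label{eq:stale}
\frac1{|\cA|}\sum_{a\in\cA}D_j(a)
\le8e^{u-\beta}\sum_{e^u\le k\le e^\beta}g_j(k)
\le8\sum_{k\ge e^u}g_j(k)\frac{e^u}{k}.
\end{equation}

\emph{Step 4: averaging over scales.} Define $h_j(u)=1$ for $u<0$, and for
$u\ge0$ define
\[
h_j(u)=e^{-u/2}+\tau_je^{-u}\one\{\tau_j\le e^u\}
+\sum_k\min\{e^{-u},e^ug_j(k)^2\}+\sum_{k\ge e^u}g_j(k)\frac{e^u}{k}.
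\]
The four terms have integrals over $[0,\infty)$ at most $2$, $1$, $2$ and $1$,
respectively. So $H=\sum_jh_j$ satisfies
\begin{equation}
\label{eq:H}
\frac1L\int_{-\lambda}^{L-\lambda}H(u)\,du\le\frac{K(\lambda+6)}{(K+1)\lambda}\le7.
\end{equation}

By Step 2, $-\ln\pi_j\le(1-\pi_j)/c_0$. By~\eqref{eq:long}--\eqref{eq:stale}, the
average of $-\ln\pi_j$ over $\cA$ is at most $Ch_j(u)$ for every short or long
filter. An exceptional filter contributes at most $\ln(1/c_0)$.
Lemma~\ref{lem:product} and Jensen's inequality therefore give, for useful $u$,
\[
P(u)\ge\tfrac12x^2|\cA|\,c_0\,e^{-CH(u)}\ge c\,e^{\Gamma(u)-CH(u)}.
\]
By~\eqref{eq:useless}, the weaker bound
$P(u)\ge c(e^{\Gamma(u)-CH(u)}-8-e^{-u})$ holds for every
$u\in[-\lambda,L-\lambda]$. Jensen's inequality, Lemma~\ref{lem:gaps}
and~\eqref{eq:H} now yield
\[
\frac1L\int_{-\lambda}^{L-\lambda}P(u)\,du
\ge c\Bigl(e^{\lambda-7C}-8-\frac{e^\lambda}{L}\Bigr).
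\]
The constants here do not depend on $r_0$, and $L\ge2\lambda\ge2\ln(r_0/4)$. For
large enough $r_0$, the right side is at least a constant times
$e^\lambda\ge r/4$.
\end{proof}

In model (II), draw $u$ uniformly from $[-\lambda,L-\lambda]$. Since
$W_t\ge P(u)$, the average of $W_t$ is at least $cr$. Hence $R_K(\cN_2)\ge cmr$.

Model (III) depends only on $u$ modulo $8\lambda$, so
$W_t=\sum_{q\in\mathbb Z}P(u+8q\lambda)$. Draw $u$ uniformly from $[0,8\lambda)$.
The average of $W_t$ is then
\[
\frac1{8\lambda}\int_{\mathbb R}P(u)\,du\ge\frac{K+1}{8}\,cr,
\]
and hence $R_K(\cN_3)\ge cmKr$. Together with~\eqref{eq:baseline}, these are the
lower bounds in~\eqref{eq:r2} and~\eqref{eq:r3}. This completes the proof of
Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:size}}
\label{app:cor}

For large $A$, the bound $R_K\le Am\ln n$ holds whenever the second term in the
relevant formula of Theorem~\ref{thm:main} is at most $\ln n$. It fails whenever
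that term exceeds $CA\ln n$.

For $\cN_1$, put $\Lambda=\log_2n$ and $K+1=\sqrt{2\Lambda}-y$. For
$y=O(\log\Lambda)$,
\[
\log_2\frac{K2^{-K/2}r}{\ln n}
=\log_2K-\frac K2+\frac{\Lambda}{K+1}-\log_2\ln n
=y-\tfrac12\log_2\Lambda+O(1).
\]
The left side decreases in $K$ for $K\ge3$, and it tends to infinity with $n$ for
$K=1,2$. So the threshold is at $y=\frac12\log_2\Lambda+O(1)$.

For $\cN_2$, both conditions compare $\ln n/(K+1)$ with $\ln\ln n+O(1)$, which
gives the stated size.

For $\cN_3$, the inequality $K(r-1)\le CA\ln n=CA(K+1)\ln r$ forces $r$ to be
bounded in terms of $A$, so $K=\Omega(\ln n)$. Conversely,
$K=\lfloor\log_2n\rfloor$ suffices by Appendix~\ref{app:upper}.

\end{document}
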